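# Fitting Low-Rank Tensors When the Rank Grows: Three Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayashi and Yoshida estimate the residual error of Tucker decomposition from a "mini" tensor whose size does not depend on the input size. Their error bound grows with the rank and is uninformative for sparse data. We prove three limits on removing these restrictions, already for order-3 tensors.

1. For $N\times N\times2$ tensors with bounded entries, estimating the normalized residual at rank $(R,R,2)$ within a small absolute constant is NP-hard. Under the exponential time hypothesis, it requires time $2^{R^{1-o(1)}}$.
2. For such tensors with boundedly many nonzeros per row and column, estimating the unnormalized residual within $\epsilon N$ at rank $R=\Theta(N)$ requires $\Omega(N/\log N)$ queries, for a small constant $\epsilon$.
3. There is a single integer tensor whose block-diagonal powers, at ranks proportional to their size, have an uncomputable limiting residual curve. Finitely many blocks reproduce this curve to any accuracy $\epsilon$, but no computable function of $\epsilon$ bounds how many.

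None of these obstacles occurs for matrices.

## 1 Introduction

Tucker decomposition compresses a tensor by projecting each mode onto a subspace. The dimensions of these subspaces form the *Tucker rank*, and choosing them requires knowing the residual error of each candidate.

Hayashi and Yoshida [11] proposed reading this error off a random subtensor. For an order-$K$ tensor and constant confidence, they sample $s=2^{\Theta(1/\epsilon^{2K-2})}$ indices per mode and state an error bound of $O(\epsilon L^2(1+2M\prod_kR_k))$. Here $L$ bounds the entries, $M$ bounds the optimal cores, and $(R_1,\dots,R_K)$ is the rank. They also report that the estimate fails on a sparse dataset.

The matrix case suggests that much more should be possible. The singular value decomposition handles every rank in polynomial time. For matrices with bounded entries and boundedly many nonzeros per row and column, the moment method of [3] estimates the residual per row, at all ranks, with constantly many queries. For a matrix made of identical diagonal blocks, any $s$ blocks give the relative residual within $1/s$, provided the rank is scaled down with the size.

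### 1.1 Our Contributions

We show that all three statements fail once a short third mode is added, the first one assuming $\mathrm P\ne\mathrm{NP}$.

- **Time (Theorem 3.4).** With the bounded entries and normalization of [11], two slices and a constant error already force time nearly exponential in the rank, under the exponential time hypothesis (ETH).
- **Queries (Theorem 3.5).** For sparse two-slice tensors at ranks proportional to the size, every algorithm must read an $\Omega(1/\log N)$ fraction of the input.
- **Mini-tensor size (Theorem 3.8).** Suppose the slices are $T_1\otimes I_n,\dots,T_d\otimes I_n$ and the rank is proportional to $n$. One block reveals the whole input, so there is no statistical obstacle. Still, for one fixed integer tensor $T$, the required number of blocks $s(\epsilon)$ is finite but has no computable upper bound.

The third result needs the blocks to be separated in exactly two modes. If they are separated in $m\ge3$ modes, then $\lceil(m+2)/\epsilon\rceil$ blocks always suffice (Proposition 3.9).

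The lower bounds share one reduction, which turns any finite system of polynomial matrix equations into a Tucker fitting problem. The difficulty is that the Tucker objective rewards agreement between blocks of a projector, whereas equations need interactions of both signs. We obtain the missing sign by pinning one off-diagonal block, which forces two diagonal blocks to move in opposite directions.

## 2 Preliminaries

**Tensors** Let $X\in\mathbb R^{N\times N\times d}$ have slices $X_1,\dots,X_d$. Its squared residual at Tucker rank $(R,R,d)$ is
$$e_R(X)=\|X\|_F^2-\max_{P,Q}\sum_t\|PX_tQ\|_F^2,\tag{1}$$
where $P,Q$ range over projectors of rank $R$. Projectors are always orthogonal. The normalized residual of [11] is $\ell_{R,R,d}(X)=e_R(X)/(N^2d)$.

We call $X$ *$\Delta$-sparse* if its entries lie in $[-1,1]$ and every row and column of every slice has at most $\Delta$ nonzeros. A *query* returns the nonzeros of one such row or column.

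**Normalized traces** For matrices composed of $n\times n$ blocks, let $\tau(A)=\operatorname{tr}(A)/n$, $\langle A,B\rangle=\tau(A^\top B)$ and $\|A\|=\|A\|_F/\sqrt n$. The operator norm is $\|A\|_{\rm op}$, and $[A,B]=AB-BA$. A matrix $C$ of fixed size acts on block matrices as $C\otimes I_n$, and we often omit $I_n$.

**Systems** A *system* is a finite list of noncommutative polynomials $f_j$, with rational coefficients, in letters $x_0,x_1,\dots$ and their transposes. An *assignment* $x$ gives each letter a real orthogonal $n\times n$ matrix, with $x_0$ symmetric. Since $x_0^2=I$, we assume that the $f_j$ have no constant terms. For *right-hand sides* $u_j$ with $\|u_j\|_{\rm op}\le1$, let
$$\operatorname{def}(x)=\sum_j\|f_j(x)-u_j\|^2 .$$
A *soft letter* abbreviates the average of two fresh letters. Its value is always a contraction, and it can be any real partial isometry.

**Known results** A graph on $v$ vertices is *$\alpha$-far* if every 3-coloring leaves at least $\alpha v$ edges monochromatic. We use four facts.

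- **(F1)** [4, 2] For some constants $\Delta_0,\alpha>0$, a polynomial-time map sends 3CNF formulas with $m$ clauses to graphs with $m\operatorname{polylog}m$ vertices and degree at most $\Delta_0$. Satisfiable formulas give 3-colorable graphs, and the others give $\alpha$-far graphs. ETH excludes deciding satisfiability in time $2^{o(m)}$ [14].
- **(F2)** [2] For some constants $\Delta_0,\alpha>0$, distinguishing 3-colorable from $\alpha$-far graphs of degree at most $\Delta_0$ takes $\Omega(v)$ adjacency-list queries, even adaptively and with two-sided error.
- **(F3)** [16] Let $g_1,g_2$ be the elementary matrices in $\mathrm{SL}_2(\mathbb F_p)$ with off-diagonal entry $1$. In any orthogonal representation, a vector $\xi$ is within $O(\max_i|g_i\xi-\xi|)$ of its group average, uniformly in the prime $p$.
- **(F4)** $\mathrm{MIP}^*=\mathrm{RE}$ [15], in the synchronous form of [10, Theorem 3.4] and [1, Theorem 1.1]. From a Turing machine one can compute finite sets $\mathsf X,\mathsf A$ and $\mathsf F\subseteq(\mathsf X\times\mathsf A)^2$ such that the machine halts if and only if
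$$\inf\sum_{(xa,x'a')\in\mathsf F}\tau(p_{xa}p_{x'a'})=0 .$$
The infimum is over complex projectors of any common finite size with $\sum_ap_{xa}=I$ for every $x$.

## 3 Lower Bounds

We state the lemmas here and prove them in the supplementary material. The first converts a system into an optimization over one projector.

**Lemma 3.1.** *For every system there are an odd integer $b\ge3$, a rational $c$, and rational $b\times b$ matrices $C_1,\dots,C_d,L_0,L_1,\dots$, with $L_0$ symmetric and in the span of the $C_t$, such that the following holds. For any $n$ and right-hand sides $u_j$, put*
$$L=L_0\otimes I+\sum_{j\ge1}(L_j\otimes u_j+L_j^\top\otimes u_j^\top),\qquad F(P)=\langle P,L\rangle+\sum_t\|PC_tP\|^2,$$
*and $D(P)=c+\sum_j\|u_j\|^2-F(P)$. Then $D\ge0$ on projectors of size $bn$, and:*

1. *For each assignment $x$, some projector has $D(P)=\operatorname{def}(x)$ and $2\tau(P)=b+\tau(x_0)$.*
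2. *For each projector $P$, some assignment has $\operatorname{def}(x)=O(D(P))$ and $2\tau(P)=b+\tau(x_0)+O(\sqrt{D(P)})$.*

Here and below, implied constants depend only on the system. The next lemma realizes $F$ approximately with two slices.

**Lemma 3.2.** *For each integer $\kappa\ge1$, put $\eta=\kappa^{-7}$. There is a rational matrix $C$ of size $(d+2)b$, independent of $n$ and the $u_j$, such that the slices*
$$X_1=I+\eta^2\Big(\frac{I_{d+2}\otimes L'}{d+2}-\frac{CC^\top+C^\top C}4\Big),\qquad X_2=\eta C,$$
*where $L'=L+\frac12\sum_t(C_tC_t^\top+C_t^\top C_t)$, satisfy, for $0\le R_0\le bn$ and $R=(d+2)R_0$,*
$$e_R(X)=\|X\|_F^2-R-2\eta^2n\Big(\max_{\operatorname{rank}P=R_0}F(P)+O(\kappa^{-1/2})\Big).$$

One fixed system expresses 3-coloring, with the graph appearing only on the right-hand side.

**Lemma 3.3.** *For every $\Delta_0$ there is a system with the following property. From a graph with $v$ vertices and degree at most $\Delta_0$, one can compute in polynomial time right-hand sides of size $n=\Theta(v\log v)$ such that:*

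1. *Every row and column of each $u_j$ has at most one nonzero, equal to $\pm1$, and is determined by $O(1)$ adjacency-list queries.*
2. *If the graph is 3-colorable, some assignment with $x_0=I$ has defect zero.*
3. *For every assignment $x$, some 3-coloring has $O(v\operatorname{def}(x))$ monochromatic edges.*

**Theorem 3.4.** *There is $\epsilon>0$ such that, given $R$ and a rational $X\in[-1,1]^{N\times N\times2}$, estimating $\ell_{R,R,2}(X)$ within $\epsilon$ is NP-hard. Under (randomized) ETH, no (randomized) algorithm does so in time $2^{R^{1-\zeta}}\operatorname{poly}(N)$, for any $\zeta>0$.*

**Theorem 3.5.** *There are $\epsilon,\Delta>0$ and $\beta\in(0,1)$ such that, for infinitely many $N$, estimating $e_{\beta N}(X)$ within $\epsilon N$ with probability $2/3$, for all $\Delta$-sparse $X\in\mathbb R^{N\times N\times2}$, requires $\Omega(N/\log N)$ queries. The queries may be adaptive.*

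*Proof of both theorems.* Apply Lemmas 3.3 and 3.1 to a graph, and let $R_0=(b+1)n/2$. The minimum of $D$ at rank $R_0$ is zero if the graph is 3-colorable. It is at least a constant $c_1>0$ if the graph is $\alpha$-far.

Fix $\kappa$ so that the error term in Lemma 3.2 is at most $c_1/4$. The resulting tensor has $N=(d+2)bn=\Theta(v\log v)$ and $R=\beta N$, where $\beta=(b+1)/(2b)$. The two cases are distinguished by knowing
$$e_R(X)/n,\qquad\|X\|_F^2/n,\qquad\sum_j\|u_j\|^2$$
within a small constant. After a fixed rescaling, $X$ is $\Delta$-sparse for a constant $\Delta$.

Each query to $X$ costs $O(1)$ graph queries. The last two quantities are averages of bounded row contributions, so $O(1)$ random rows estimate them. After $O(1)$ repetitions to increase the success probability, (F2) gives Theorem 3.5.

For Theorem 3.4, pad $X$ with zeros to a side $N'<2N$ that is a power of two. Multiply each slice on the right by a Hadamard matrix and divide by $\Delta$. The new tensor $X'$ has entries in $[-1,1]$, and
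$$\ell_{R,R,2}(X')=e_R(X)/(2\Delta^2N').$$
Now apply (F1), noting that $R=m\operatorname{polylog}m$. $\square$

Repeating all indices of the first two modes equally often leaves $\ell$ unchanged. The time bound therefore also applies to size-independent algorithms run on inputs with $N\gg R$.

An example consisting of one fixed tensor cannot tolerate the error term of Lemma 3.2. More slices remove it.

**Lemma 3.6.** *Let all right-hand sides be zero. There are a nonzero integer tensor $T$ with $b\times b$ slices and rationals $\mu$ and $\nu>0$ such that, for all $n$ and $0\le R\le bn$,*
$$\max_{P,Q}\sum_t\|P(T_t\otimes I_n)Q\|^2=\nu\Big(\max_PF(P)+\mu R/n\Big),$$
*where $P,Q$ range over projectors of rank $R$.*

For a system with zero right-hand sides, call $\theta$ *attainable* if some sequence of assignments has $\operatorname{def}(x)\to0$ and $\tau(x_0)\to\theta$.

**Lemma 3.7.** *There is a system for which $0$ is attainable and the infimum $\theta^*$ of the attainable numbers is not the supremum of any computably enumerable set of rationals.*

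Let $T^{(n)}$ have slices $T_t\otimes I_n$. It consists of $n$ copies of $T$, and sampling $s$ of them gives the mini tensor $T^{(s)}$. For $\beta\in[0,1]$, define
$$r_n(\beta)=e_{\lfloor\beta bn\rfloor}(T^{(n)})/\|T^{(n)}\|_F^2 .$$

**Theorem 3.8.** *There is an integer tensor $T$ of order three such that:*

1. *The functions $r_n$ converge uniformly to a convex function $r$.*
2. *No algorithm computes $r(\beta)$ within $\epsilon$ from rational $\beta\in[0,1]$ and $\epsilon>0$.*
3. *For every computable positive integer function $s(\beta,\epsilon)$, there are rational $\beta$ and $\epsilon>0$ such that $r_s(\beta)>r_n(\beta)+\epsilon$ for all $s\le s(\beta,\epsilon)$ and all sufficiently large $n$.*

*Proof.* Apply Lemmas 3.1 and 3.6 to the system of Lemma 3.7.

Direct sums of projectors show that $nr_n(\beta)$ is subadditive in $n$. Hence $r_n\to r=\inf_nr_n$ and $r_{kn}\le r_n$. Direct sums also show that $r$ is midpoint convex. Lowering the rank by one changes (1) by at most $2\|T\|_F^2$, so $r$ is continuous. Each $r_n$ is monotone in $\beta$, so the convergence is uniform. This proves the first claim.

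For $\theta\in[-b,b]$, let
$$\delta(\theta)=\lim_n\min\{D(P):\operatorname{rank}P=\lfloor(b+\theta)n/2\rfloor\}.$$
By Lemma 3.6,
$$\delta(\theta)=c+\frac{\mu(b+\theta)}2-\frac{\|T\|_F^2}{\nu}\Big(1-r\Big(\frac{b+\theta}{2b}\Big)\Big).$$
Thus $\delta$ is nonnegative, convex and continuous.

Every zero of $\delta$ is attainable, by Lemma 3.1(2). Conversely, Lemma 3.1(1) applied to direct sums of copies of $x$ gives $\delta(\tau(x_0))\le\operatorname{def}(x)$. So every attainable number is a zero. It follows that $\delta$ vanishes on $[\theta^*,0]$ and is positive on the nonempty interval $[-b,\theta^*)$.

If $r$ were computable, we could enumerate the rationals $\theta\in[-b,0]$ with $\delta(\theta)>0$. Their supremum is $\theta^*$, contradicting Lemma 3.7.

Finally, suppose the third claim fails. Then for all $\beta,\epsilon$, some $s\le s(\beta,\epsilon)$ has $r_s(\beta)\le r(\beta)+\epsilon$. For $S=s(\beta,\epsilon)!$ this gives $r(\beta)\le r_S(\beta)\le r(\beta)+\epsilon$. Exhaustive search over a net approximates $r_S(\beta)$, contradicting the second claim. $\square$

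For $n$ a power of two, replacing $I_n$ by a Hadamard matrix leaves $r_n$ unchanged. The example thus also has a dense version with bounded entries.

The following proposition shows that separating the blocks in a third mode removes the phenomenon.

**Proposition 3.9.** *Let $T$ be a nonzero $b_1\times\dots\times b_K$ tensor and $3\le m\le K$. Combine $n$ copies of $T$ that use disjoint indices in the first $m$ modes and share the other modes. Let $r_n$ be the relative squared residual at ranks $\lfloor\beta_kb_kn\rfloor$ for $k\le m$, where $\beta_k\in[0,1]$, and at fixed ranks for $k>m$. Then $|r_s-r_n|\le(m+2)/s$ whenever $n\ge s$.*

## 4 Related Work

Hillar and Lim [12] proved that best rank-one approximation is NP-hard. Song, Woodruff and Zhong [18] obtained ETH lower bounds for relative-error CP approximation, including $2^{\Omega(\epsilon^{-1/4})}$ at rank one. Mahankali, Woodruff and Zhang [17] raised the rank-one bound to $2^{\Omega(1/\epsilon)}$ under a further conjecture. The rank-one results apply to Tucker decomposition, but they use three long modes and an error that shrinks with the dimension. Theorem 3.4 uses two slices and a constant additive error. Ghadiri et al. [9] study rank selection through a surrogate loss built from unfoldings, whereas our bounds concern the true residual.

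Goldbring and Hart [10] deduced from $\mathrm{MIP}^*=\mathrm{RE}$ that no computable dimension bound exists for approximating matrix moments when the number of matrices is part of the input. Fu, Miller and Slofstra [8] proved that exact membership is undecidable for quantum correlations of a fixed size. We need approximation for a fixed system, which Lemma 3.7 supplies.

Several of our tools have earlier sources. The three-stack relations in Appendix E are modeled on Houghton's groups [13] and on finitely presented permutational wreath products [5]. Encoding products in blocks of a unitary matrix is a familiar linearization idea; compare [6]. The proof of Lemma 3.6 uses Choi's correspondence between positive matrices and completely positive maps [7].

## 5 Discussion

Our bounds concern growing ranks and do not conflict with constant-time estimation at a fixed rank. They show that a better sampling lemma alone cannot make the time polynomial in the rank (unless $\mathrm{NP}\subseteq\mathrm{BPP}$), and that no algorithm gives a rank-independent guarantee for sparse tensors.

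Two gaps remain. For $N=O(R)$ and constant error, a net over projectors takes time $2^{O(R^2)}$, so Theorem 3.4 leaves the exponent undetermined between $R^{1-o(1)}$ and $R^2$. Also, the tensor of Theorem 3.8 is effectively constructible but very large, and we have not tried to minimize it.

# Supplementary Material

Every positive definite rational matrix is a finite sum of matrices $ww^\top$ with $w$ rational. This follows from the $LDL^\top$ factorization, because positive rationals are sums of rational squares. We use this in Appendices A and D.

## A Proof of Lemma 3.1

**Linearization** Put $\gamma=3/5$ and $\sigma=4/5$. Introduce an $n\times n$ unknown $z_w$ for each letter, each transposed letter, and each nonempty suffix $w$ of a monomial of the system. Put $z_\emptyset=I$. Each $f_j$ becomes a linear form $f_j(z)$.

Consider the triples $(y,w',w)$ in which $w=yw'$ is one of these words and $y$ is its first letter. Add the triple $(x_i,x_i^\top,\emptyset)$ for each $i$. Let $U(z)$ be block diagonal, with one block $z_w$ for every nonempty word and one block
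$$\begin{pmatrix}\gamma I&\sigma z_{w'}\\-\sigma z_y&\gamma z_w\end{pmatrix}\tag{2}$$
for every triple. The two block columns of (2) have inner product $\gamma\sigma(z_{w'}-z_y^\top z_w)$. Define
$$Z=\begin{pmatrix}0&U(z)\\U(z)^\top&0\end{pmatrix}\oplus z_{x_0},\qquad W'(z)=\begin{pmatrix}\gamma Z&\sigma I\\\sigma I&-\gamma Z\end{pmatrix}.$$
Let $Z$ have $m$ block rows, and put $b=2m+1$. If $z_w=w(x)$ for an assignment $x$, then $W'(z)\oplus x_0$ is symmetric and orthogonal.

**The function $D$** For a projector $P$, write
$$W=2P-I=\begin{pmatrix}A&O&G_1\\O^\top&A'&G_2\\G_1^\top&G_2^\top&Y\end{pmatrix},$$
with parts of $m$, $m$ and $1$ block rows. Let $W'$ consist of the first $2m$ block rows and columns, and let $W_{ij}$ denote the $n\times n$ blocks.

Read $z_w$ from $W$ by dividing by $\gamma$ the block of $A$ at the position of the stand-alone block $z_w$ of $U$. Put
$$D_0=\|W'-W'(z)\|^2+\sum_j\|f_j(z)-u_j\|^2,$$
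$$D_1=\|Y-W_{mm}/\gamma\|^2,\qquad D_2=\|O-\sigma I\|^2+\|G_1\|^2+\|G_2\|^2,$$
$$D=D_0+D_1+2\lambda D_2-c_0\Big\|\sum_{i\le2m}W_{ii}\Big\|^2.$$
The positive integer $c_0$ is chosen below, and $\lambda\ge\max(2,5c_0m/\sigma^2)$ is an integer.

From $W^2=I$ we get $AO+OA'+G_1G_2^\top=0$. All these blocks are contractions, so
$$\sigma\|A+A'\|\le2\|O-\sigma I\|+\|G_1\|.$$
Hence $\|\sum_{i\le2m}W_{ii}\|^2\le m\|A+A'\|^2\le5mD_2/\sigma^2$, and
$$D\ge D_0+D_1+\lambda D_2\ge0.\tag{3}$$

For an assignment $x$, the matrix $W=W'(z)\oplus x_0$ has $D=\operatorname{def}(x)$ and $\tau(W)=\tau(x_0)$. This proves claim 1.

For claim 2, put $\delta=\sqrt{D(P)}$. By (3), $W=W'(z)\oplus z_{x_0}+O(\delta)$ in the norm $\|\cdot\|$. All the matrices have bounded operator norm, so $W^2=I$ gives $U^\top U=I+O(\delta)$.

Let $x_0$ be the sign of $Y$, with $\operatorname{sign}0=1$. For $i\ge1$, let $x_i$ be an orthogonal polar factor of $z_{x_i}$. Then $z_{x_i}=x_i+O(\delta)$ for all $i$. The blocks (2) give $z_{w'}=z_y^\top z_w+O(\delta)$. This shows $z_w=w(x)+O(\delta)$, first for transposed letters and then for all words by induction on length. Thus $\operatorname{def}(x)=O(\delta^2)$ and $\tau(W)=\tau(x_0)+O(\delta)$.

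**The form of $D$** The bilinear form $B(C,C')=\tau(WCWC'^\top)$ on $b\times b$ matrices is symmetric. On matrix units it satisfies
$$B(E_{ii'},E_{jj'})=\langle W_{ij},W_{i'j'}\rangle .$$
Since $W$ is symmetric, both $z_w$ and $z_w^\top$ are multiples of blocks of $W$. The quadratic part of $D_0+\|W_{mm}\|^2/\gamma^2$ is therefore
$$\sum_{\alpha,\alpha'\in[2m]^2}K_{\alpha\alpha'}B(E_\alpha,E_{\alpha'})$$
for a rational symmetric matrix $K$ independent of $n$ and the $u_j$. Moreover,
$$\sum_{\alpha\in[2m]^2}B(E_\alpha,E_\alpha)=\Big\|\sum_{i\le2m}W_{ii}\Big\|^2 .$$
Choose $c_0$ so that $c_0I-K$ is positive definite. These two contributions to $D$ then add up to $-\sum B(C,C)$, over rational matrices $C$ that span all $2m\times2m$ matrices.

Since $\|W\|^2=b$, the quadratic part of $2\lambda D_2$ equals $\lambda(b-\|A\|^2-\|A'\|^2-\|Y\|^2)$. Let $\Pi,\Pi'$ be the coordinate projectors onto the first two parts. The remaining quadratic terms of $D$ are then
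$$-\lambda B(\Pi,\Pi)-\lambda B(\Pi',\Pi')-(\lambda-1)B(E_{bb},E_{bb})-\tfrac2\gamma B(E_{bm},E_{bm}).$$
All coefficients are negative. So $D$ is an affine function of $W'$ minus a sum of terms $B(C,C)$ with rational $C$.

Finally substitute $W=2P-I$, using
$$B(C,C)=\|P(2C)P\|^2-2\langle P,CC^\top+C^\top C\rangle+\|C\|^2 .$$
This gives the stated form. The $u_j$ are paired only with off-diagonal blocks, so they contribute only $\sum_j\|u_j\|^2$ to the constant term. After symmetrization, $L_0$ is block diagonal with parts of sizes $2m$ and $1$. It therefore lies in the span of the $C_t$. $\square$

## B Proof of Lemma 3.2

For every projector $P$ and matrix $C$,
$$2\|PCP\|^2=\langle P,CC^\top+C^\top C\rangle-\|[P,C]\|^2.\tag{4}$$
In particular, $F(p)=\langle p,L'\rangle-\frac12\sum_t\|[p,C_t]\|^2$.

Index the $d+2$ parts by $0,\dots,d+1$, and let $S=\operatorname{diag}(0,\dots,d+1)\otimes I$. Let $\Omega$ be antisymmetric. Its only nonzero parts above the diagonal are $\Omega_{0i}=\kappa I$ for $1\le i\le d+1$ and $\Omega_{t,d+1}=C_t$ for $1\le t\le d$.

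Put $C=\kappa^3S+\Omega$ and write $X_1=I+\eta^2M$. By (4),
$$\tilde F(P):=\langle P,M\rangle+\tfrac12\|PCP\|^2=\frac{\langle P,I\otimes L'\rangle}{d+2}-\tfrac14\|[P,C]\|^2 .$$

**Comparing $\tilde F$ with $F$** We have $\tilde F(I\otimes p)=F(p)$. Now let $P$ maximize $\tilde F$ at rank $R$. Since $[P,S]$ is antisymmetric and $[P,\Omega]$ is symmetric,
$$\kappa^6\|[P,S]\|^2+\|[P,\Omega]\|^2=\|[P,C]\|^2=O(1).$$
Hence $P$ is within $O(\kappa^{-3})$ of its diagonal part $P^\circ=\operatorname{diag}(P_0,\dots,P_{d+1})$, and $[P^\circ,\Omega]=[P,\Omega]+O(\kappa^{-2})$. The $(0,i)$ part of $[P^\circ,\Omega]$ is $\kappa(P_0-P_i)$, so $P_i=P_0+O(1/\kappa)$.

It follows that $P_0^2=P_0+O(1/\kappa)$ and $\tau(P_0)=R_0/n+O(1/\kappa)$. Round the eigenvalues of $P_0$ to $\{0,1\}$ and then change $O(n/\kappa)$ of them. This gives a projector $p$ of rank $R_0$ with $P=I\otimes p+O(\kappa^{-1/2})$. Also,
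$$\|[P,C]\|^2\ge2\sum_t\|P_tC_t-C_tP_{d+1}\|^2-O(\kappa^{-2})\ge2\sum_t\|[p,C_t]\|^2-O(\kappa^{-1/2}).$$
Thus $\max\tilde F=\max F+O(\kappa^{-1/2})$.

**Comparing the fit with $\tilde F$** Let $P,Q$ have rank $R$, and put $\delta=\|P-Q\|$. Then $\|PQ\|^2=R/n-\delta^2/2$. Both $\|M\|_{\rm op}$ and $\|C\|_{\rm op}^2$ are $O(\kappa^6)$, so
$$\|PX_1Q\|^2+\|PX_2Q\|^2=\frac Rn+2\eta^2\tilde F(P)-\frac{\delta^2}2+O(\eta^2\kappa^6\delta+\eta^4\kappa^{12}).$$
Maximizing over $\delta$ gives an upper bound, and taking $Q=P$ gives a lower bound. The maximum fit is therefore $R/n+2\eta^2\max\tilde F+O(\eta^4\kappa^{12})$. Since $\eta^2\kappa^{12}=\kappa^{-2}$, the lemma follows from (1). $\square$

## C Proof of Lemma 3.3

Let $V$ be the vertex set. Choose $\Gamma=\mathrm{SL}_2(\mathbb F_p)$ of order $k=\Theta(\log v)$, with a sufficiently large implied constant.

**A code** We need functions $c_w:\Gamma\to\{\pm1\}$, for $w\in V$, such that
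$$|\{g:c_w(g)\ne c_{w'}(gh)\}|\ge k/8\quad\text{unless }w=w'\text{ and }h=1.\tag{5}$$
Choose them one at a time. A random new function violates any one condition with probability $e^{-\Omega(k)}$. For $w\ne w'$ this is Hoeffding's inequality. For $w=w'$, apply that inequality to at least $k/3$ disjoint pairs $\{g,gh\}$. A valid choice exists by the union bound. It can be found by trying all $2^k=\operatorname{poly}(v)$ functions, without looking at the edges.

**The system** On $\mathbb R^{V\times\Gamma}$, consider the following matrices:

- left multiplication by $g_1$ and by $g_2$;
- the diagonal matrix $\Lambda$ with entries $c_w(g)$;
- $M_{ij}\otimes I$ for $i,j\le\Delta_0$, where $M_{ij}(w,w')$ is $1$ if $w'$ is the $i$th neighbor of $w$ and $w$ is the $j$th neighbor of $w'$, and is $0$ otherwise.

For each matrix take a soft letter $y$, and an equation that has $y$ on the left and that matrix on the right. Take three more soft letters $p_1,p_2,p_3$, with equations $p_a^2=p_a$ and $\sum_ap_a=I$. Require $[p_a,y]=0$ for the letters of $g_1,g_2,\Lambda$, and $p_ayp_a=0$ for the letters of the $M_{ij}$.

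Claim 1 is immediate. For claim 2, let the $p_a$ be the indicators of the color classes.

For claim 3, put $\delta=\sqrt{\operatorname{def}(x)}$. Apply (F3) to conjugation. Each $p_a$ is within $O(\delta)$ of a contraction $\bar p_a$ whose entry at $((w,g),(w',gh))$ does not depend on $g$. By (5), the off-diagonal part of $\bar p_a$ has squared norm at most $2\|[\bar p_a,\Lambda]\|^2=O(\delta^2)$.

Using $p_a^2=p_a+O(\delta)$, round the diagonal to $\{0,1\}$. Then $p_a$ is within $O(\delta)$ of the indicator of $V_a\times\Gamma$ for some $V_a\subseteq V$. By the remaining equations, all but $O(\delta^2v)$ vertices lie in exactly one $V_a$, and each $V_a$ spans $O(\delta^2v)$ edges. Color the exceptional vertices arbitrarily. $\square$

## D Proof of Lemma 3.6

Put $B(C,C')=\tau(PCPC'^\top)$ and write $L_0=\sum_ta_tC_t$ with rational $a_t$. For rational $\eta>0$ and $C_0=I/\eta+\eta L_0/2$,
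$$F(P)+\frac{\tau(P)}{\eta^2}=B(C_0,C_0)+\sum_{t,t'\ge1}\Big(\delta_{tt'}-\frac{\eta^2a_ta_{t'}}4\Big)B(C_t,C_{t'}).$$
For small $\eta$ the coefficient matrix is positive definite. The right side is then $\sum_j\|PC'_jP\|^2$ for rational matrices $C'_j$.

Take as slices all the $C'_j$, all their transposes, and $\lambda I$, where $\lambda$ is an integer with $\lambda^2\ge2\sum_j\|C'_j\|_{\rm op}^2$. The map $\Phi(Q)=\sum_tT_tQT_t^\top$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$, for every $n$.

The fit equals $\langle P,\Phi(Q)\rangle$. By the Cauchy–Schwarz inequality, its maximum is attained with $Q=P$. There it equals $2F(P)+(2/\eta^2+\lambda^2)R/n$. Clearing denominators completes the proof. $\square$

## E Proof of Lemma 3.7

The system describes a machine running on a random tape. The tape splits the space into pieces of known relative dimension, and each piece carries a different optimization problem.

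We use tracial ultraproducts of complex matrix algebras, in which assignments with vanishing defect become exact solutions. We also use the standard facts that projectors in an ultraproduct lift to matrix projectors, that subprojectors lift under a given lift, and that finite partitions of the identity lift.

### E.1 The number $\theta^*$

A *form* is a finite sum
$$J(p)=\sum_{i\ge1}\big[\tau(p_{a(1,i)}p_{a(2,i)})-\tau(p_{a(3,i)}p_{a(4,i)})\big],$$
where the indices are nonnegative integers and $p_0=0$. Let $\iota(J)\le0$ be its infimum over projectors of any common size. Real and complex projectors give the same infimum, by realification. Rational projectors are dense, so $\iota(J)$ can be computably approximated from above.

It cannot be approximated from below uniformly in $J$. Indeed, with the data of (F4), the expression
$$J(p)=\sum_x\Big(\Big\|\sum_ap_{xa}-I\Big\|^2-1\Big)+\sum_{\mathsf F}\tau(p_{xa}p_{x'a'})$$
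is a form, since $\tau(p)=\tau(p^2)$. We have $\iota(J)\ge-|\mathsf X|$. By passing to an ultraproduct and lifting, equality holds exactly when the machine halts. Approximation from below would therefore certify non-halting.

Let the binary digits of $k\ge1$, after the leading one, list the indices of a form $J_k$ in unary. Put $J_k=0$ if the digits do not parse. Every form occurs at a computable $k$. The number of terms of $J_k$ and its indices $a_k(q,i)$ are at most $k$.

Fix a deterministic machine that works on a word $w\in\Sigma^k$ between two walls $\#\notin\Sigma$, where $\Sigma\supseteq\{0,1\}$. It sees the current cell and both neighbors. It never steps onto or writes a wall. It has start states $q=1,2,3,4$ and behaves as follows.

1. It moves left, without changing its state or the tape, until it is next to the wall.
2. It computes $a=a_k(q,i)$ if $w=1^i0^{k-i}$ and $J_k$ has an $i$th term. Otherwise it takes $a=0$.
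3. If $a=0$, it halts in state $\mathrm{rej}$. Otherwise it halts in state $\mathrm{acc}$, on the first cell, with tape $1^a0^{k-a}$.

This takes linear space, so a suitable finite $\Sigma$ exists. Put $\rho=1/(|\Sigma|+1)$ and
$$\theta^*=\sum_{k\ge1}k\rho^{k+2}\iota(J_k).$$
The series converges. Its terms are nonpositive, so the sum of all terms but one can be approximated from above. Approximating $\theta^*$ from below would thus approximate every $\iota(J_k)$ from below, which is impossible.

It remains to build a system whose attainable numbers include $0$ and have infimum $\theta^*$.

### E.2 The system

Take letters $x_0,g,h,o$. Take soft letters $y$, $e_{ab}$ for $a,b\in\Sigma\cup\{\#\}$, and $P_q$ for each state $q$. Write $e^{(i)}_{ab}=g^ie_{ab}g^{-i}$, and call this family *cell $i$*. The equations are as follows.

- **(S1)** $e_{ab}^\top=e_{ba}$, $e_{ab}e_{cd}=\delta_{bc}e_{ad}$, $\sum_ae_{aa}=I$, and $P_q=P_q^\top=P_q^2$.
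- **(S2)** Cell $0$ and $h$ commute with cell $1$, and $he_{ab}h^{-1}=e^{(-1)}_{ab}$.
- **(S3)** $g^{-1}hg=\big(\sum_{a,b}e^{(-1)}_{ab}e^{(0)}_{ba}\big)h$.
- **(S4)** For each rule that reads $(a,b,c)$ in state $q$, writes $b'$, moves by $\delta\in\{-1,0,1\}$ and enters state $q'$, we require $P_{q'}A=AP_q$, where $A=g^{-\delta}e^{(-1)}_{aa}e^{(0)}_{b'b}e^{(1)}_{cc}$.
- **(S5)** $P_{\rm rej}=0$. For start states, $P_q$ commutes with every $e_{aa}$, and $P_qe_{\#\#}=0$.
- **(S6)** $x_0-H=3(y-oyo^\top)$, where $H=P_1P_2P_1-P_3P_4P_3$.

### E.3 Every attainable number is at least $\theta^*$

Let $\theta$ be attainable, and pass to an exact solution in an ultraproduct. By (S6),
$$\theta=\tau(P_1P_2)-\tau(P_3P_4).$$

**Distinct cells commute** We show by induction that cell $0$ and $h$ commute with cell $i$ for all $i\ge1$. The case $i=1$ is (S2).

Assume the claim for $i$. Conjugating by $h$ shows that cell $-1$ commutes with cell $i$. Conjugating by $g$ then shows that cell $0$ commutes with cell $i+1$. Also, the right side of (S3) commutes with cell $i$, so $h$ commutes with cell $i+1$.

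Any $l$ cells therefore generate a full matrix algebra. The projector onto a prescribed pattern on them has trace $\rho^l$.

**Configurations** For $w\in\Sigma^k$ and a head position $1\le j\le k$, index the words $\#w\#$ and $\#0^k\#$ from $0$, and put
$$V_{w,j}=g^{-j}\prod_{i=0}^{k+1}e^{(i)}_{(\#w\#)_i,(\#0^k\#)_i}.$$
This is a partial isometry. Its initial projector $E_k=V_{w,j}^*V_{w,j}$ depends only on $k$. Its final projector $E_{w,j}$ prescribes $\#w\#$ on cells $-j,\dots,k+1-j$.

The $E_{w,j}$ are mutually orthogonal and lie under $I-e_{\#\#}$. They exhaust it, because their traces sum to $\sum_kk(1-\rho)^k\rho^2=1-\rho$.

We claim that $P_q$ commutes with every $E_{w,j}$ when $q$ is a start state. Put $N_i=I-e^{(i)}_{\#\#}$. Summing (S4) over the rules of step 1 shows that $P_q$ commutes with $v=gN_{-1}N_0$, and hence with $v^*$. For $i\ge1$ it therefore commutes with
$$(v^i)^*e_{aa}v^i=e^{(-i)}_{aa}N_{-i}\cdots N_0\qquad\text{and}\qquad v^ie_{aa}(v^i)^*=N_0\cdots N_ie^{(i)}_{aa}.$$
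Summing over $a$ and taking consecutive differences gives the projectors that locate the nearest wall on each side. Each $E_{w,j}$ is a product of these projectors and an $e_{aa}$, which proves the claim.

**Following a run** By the claim, $P_qV_{w,j}=V_{w,j}p$ for some projector $p\le E_k$. If a rule leads from $(q,w,j)$ to $(q',w',j')$, its operator satisfies $AV_{w,j}=V_{w',j'}$. Then (S4) gives $P_{q'}V_{w',j'}=V_{w',j'}p$, with the same $p$. This identity persists along the run.

If the run rejects, then $p=0$. If it accepts with output $a$, then $p$ equals
$$p_{k,a}:=V_{1^a0^{k-a},1}^*\,P_{\rm acc}\,V_{1^a0^{k-a},1},$$
which depends only on $k$ and $a$. Summing over all words and all $k$ head positions gives
$$\theta=\sum_kk\rho^{k+2}J_k(p_{k,\cdot}),$$
where $J_k$ is evaluated with the normalized trace under $E_k$. Lifting to matrices gives $J_k(p_{k,\cdot})\ge\iota(J_k)$. Hence $\theta\ge\theta^*$.

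### E.4 Attaining $0$ and approaching $\theta^*$

Fix $k_0$ and real projectors $p_{k,a}$ of a common size $r$, for $k\le k_0$. Unused indices receive the zero projector. We show that
$$\theta=\sum_{k\le k_0}k\rho^{k+2}J_k(p_{k,\cdot})$$
is attainable. These numbers include $0$ and come arbitrarily close to $\theta^*$.

Take the space whose basis consists of triples of stacks over $\Sigma\cup\{\#\}$ with total height $M$, and tensor it with $\mathbb R^r$. Define the following operators.

- $g$ moves the top symbol of the first stack to the second.
- $h$ moves the top symbol of the third stack to the first.
- $e_{ab}$ replaces a top symbol $b$ of the first stack by $a$, and is zero on all other basis vectors.

Extend $g$ and $h$ arbitrarily to permutations. The first stack holds cells $0,-1,\dots$ and the second holds cells $1,2,\dots$. On tall stacks, both sides of (S3) insert the top of the third stack just below the top of the first.

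Next define $P_q$. Suppose a triple displays a configuration $(w,j)$ of length $k\le k_0$, and the run from $(q,w,j)$ accepts with tape $1^a0^{k-a}$. On that triple, let $P_q$ act as $p_{k,a}$. On all other triples let it be zero. This rule is invariant under a step of the machine.

Equations (S1)–(S5) thus hold on every triple whose stacks all have height at least $k_0+O(1)$. The other triples form an $O(k_0/M)$ fraction. All operators involved are bounded, so the defect of these equations tends to zero as $M\to\infty$. Given the heights, the symbols are independent and uniform, so $\tau(H)\to\theta$.

It remains to satisfy (S6). Let $n$ be the dimension. Since $\|H\|_{\rm op}\le1$, there is a symmetric orthogonal $x_0$ with $|\tau(x_0-H)|\le1/n$. The matrix
$$G=x_0-H-\tau(x_0-H)I$$
is symmetric and traceless, with $\|G\|_{\rm op}\le3$.

Order its eigenvalues so that the partial sums $s_i$ stay in $[-3,3]$, by always choosing a sign opposite to that of the current sum. In this eigenbasis, let $y=\operatorname{diag}(s_i)/3$ and let $o$ be the cyclic shift. Then $G=3(y-oyo^\top)$, so (S6) holds within $1/n$.

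Finally, tensor everything with $I_2$. The contraction $y\otimes I_2$ is the average of the two orthogonal matrices
$$y\otimes I_2\pm\sqrt{I-y^2}\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
All other soft letters are partial isometries. We obtain assignments with vanishing defect and $\tau(x_0)\to\theta$. $\square$

## F Proof of Proposition 3.9

Fix optimal projectors for $n$ copies, and apply those of the shared modes to $T$. We may then regard $T$ as an order-$m$ tensor with vector entries, of no larger norm.

Consider a direct sum $X\oplus Y$ of such tensors, with one projector per mode. On the range of each projector, diagonalize the squared length of the $X$-component. This gives an orthonormal basis of the form
$$\sqrt{t_i}\,u_i\oplus\sqrt{1-t_i}\,u_i',$$
in which the $u_i$ with $t_i>0$ are orthonormal, as are the $u'_i$ with $t_i<1$.

The fit is a sum over choices of one basis vector per mode. Relabel the $m$ chosen weights so that $t_1\le\dots\le t_m$. Since $m\ge3$,
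$$t_2\cdots t_m+(1-t_1)\cdots(1-t_{m-1})\le t_2+(1-t_2)=1 .$$
By the Cauchy–Schwarz inequality, the corresponding term satisfies
$$\Big|\sqrt{\textstyle\prod_kt_k}\,X(u)+\sqrt{\textstyle\prod_k(1-t_k)}\,Y(u')\Big|^2\le t_1|X(u)|^2+(1-t_m)|Y(u')|^2 .$$

Draw one threshold $\xi$ uniformly from $(0,1)$. In every mode keep $u_i$ if $t_i>\xi$, and keep $u_i'$ otherwise. The resulting projectors are block diagonal and have the original ranks. Their expected fit is the sum of the right sides above, so it is at least the original fit.

Repeat this splitting and average over the $n$ copies. We obtain a distribution on projector tuples for one copy of $T$. Its expected ranks are at most $\beta_kb_k$, and its expected fit is at least $(1-r_n)\|T\|_F^2$, where $T$ again denotes the original tensor. By Carathéodory's theorem, we may assume it has at most $m+2$ atoms, with probabilities $\pi_j$.

Among $s$ copies, use the $j$th atom on $\lfloor s\pi_j\rfloor$ of them and zero projectors on the rest. This respects the rank bounds and loses at most $(m+2)\|T\|_F^2$ of the fit. Hence $r_s\le r_n+(m+2)/s$ for all $s$ and $n$. Exchanging $s$ and $n$ completes the proof. $\square$
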